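# Can a Bregman Kernel Replace the Kurdyka–Łojasiewicz Property? Counterexamples and Matching Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Zhu, Tang and Wakin showed that four Bregman methods converge almost surely to second-order stationary points of coercive, relatively smooth functions with the Kurdyka–Łojasiewicz (KL) property. We ask whether a good choice of kernel can replace that property.

For the two alternating methods it cannot. We construct one smooth coercive function on $\mathbb R^2\times\mathbb R^m$ that defeats every strongly bi-convex $C^2$ kernel at every admissible step size. From an open set of initial points, the limit set is a circle on which all points but one are strict saddles. For $m=1$ the exceptional point is unavoidable.

For the gradient and proximal point methods, the answer depends on whether the kernel or the objective is chosen first. Each fixed kernel on $\mathbb R^n$, $n\ge4$, that is smooth on some open set admits an objective for which an open set of initial points has only limit points of Morse index at least $n-3$. The number $n-3$ is optimal. However, for a fixed coercive, relatively smooth $C^2$ objective and a noncritical initial point, one small random smooth perturbation of the kernel makes every limit point second-order stationary almost surely.

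## 1 Introduction

We study the minimization of $f:\mathbb R^n\to\mathbb R$ by the four methods of Li, Zhu, Tang and Wakin [9]. These are Bregman gradient descent (B-GD, see also [4]), Bregman proximal point minimization (B-PPM), and their two-block alternating versions B-PALM and B-PAM.

### 1.1 The Four Methods

Split the variable into $p\in\{1,2\}$ blocks, and let $\nabla_j$ and $\nabla^2_{jj}$ denote derivatives in block $j$. An iteration updates the blocks in turn. The update of block $j$ takes $w$ to the point $w_+$ that agrees with $w$ outside that block and solves
$$\nabla_jh^+(w_+)=\nabla_jh^-(w),\qquad h^+=h+\iota\eta f,\quad h^-=h-(1-\iota)\eta f. \tag{1.1}$$
The choice $\iota=0$ gives B-GD ($p=1$) and B-PALM ($p=2$). The choice $\iota=1$ gives B-PPM and B-PAM.

**Assumption 1.** $f\in C^2$ is coercive.

**Assumption 2.** $h$ is a *kernel*: $h\in C^2$ and $\nabla^2_{jj}h\succeq\sigma I$ for all $j$ and some $\sigma>0$. The step size $\eta>0$ is *admissible*: $\eta L<1$ for some $L$ with $L\nabla^2_{jj}h\pm\nabla^2_{jj}f\succeq0$ for all $j$.

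If $f$ has bounded Hessian, every kernel has admissible step sizes. We write $g$ for the iteration map and $\Omega$ for the set of limit points of $x_k=g^k(x_0)$.

**Lemma 1.1.** *Under Assumptions 1–2 the following hold.*

(a) *$g$ is a $C^1$ diffeomorphism of $\mathbb R^n$ whose fixed points are the critical points of $f$.*

(b) *$f(x_k)-f(x_{k+1})\ge\frac\sigma2(\frac1\eta-L)\|x_{k+1}-x_k\|^2$. The set $\Omega$ is a nonempty compact connected set of critical points, on which $f$ is constant.*

(c) *An update moves block $j$ by $-\eta\bar A^{-1}\nabla_jf(w)$, where $\bar A\succeq(1-\eta L)\sigma I$ is the average of $\nabla^2_{jj}h^+$ over $[w,w_+]$.*

The proof is in Appendix A.

### 1.2 The KL Condition

The *index* of a critical point is the number of negative eigenvalues of its Hessian. The point is *second-order stationary* if its index is zero, and a *strict saddle* otherwise.

The main theorem of [9] adds the KL property to Assumptions 1–2. It concludes that, for almost every $x_0$, the set $\Omega$ is a single second-order stationary point. The authors remark that the KL property serves only to make the iterates converge, and is not used to avoid saddles.

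Avoidance there means that the iterates do not *converge* to a strict saddle. The same notion is used in [6, 8, 11, 12]. As noted in [11, Remark 4] and [2], it says nothing about accumulation points. Results that do control limit sets, such as [10], inject fresh noise at each iteration and assume that the saddles form a manifold with uniform spectral bounds.

A Bregman method has a further resource. Its kernel is ours to choose, and changing it moves no critical point. We ask whether this freedom can force $\Omega$ to be second-order stationary without the KL property.

### 1.3 Main Results

For the alternating methods, one objective defeats all kernels at once.

**Theorem 1.2.** *Let $m\ge1$. There is a coercive $f\in C^\infty(\mathbb R^2\times\mathbb R^m)$ with bounded Hessian, and a circle $\Gamma$ of critical points, with the following properties.*

(a) *All points of $\Gamma$ but one are strict saddles of index $m$, and none is a local minimizer.*

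(b) *Run B-PALM or B-PAM on the blocks $\mathbb R^2$ and $\mathbb R^m$, in either order, with any kernel and any admissible step size. Then $\Omega=\Gamma$ for a nonempty open set of initial points.*

For the one-block methods, each sufficiently regular kernel is defeated by some objective.

**Theorem 1.3.** *Let $p=1$ and $n\ge3$, and let $h$ be a kernel that is $C^\infty$ on some nonempty open set. There is a coercive $f\in C^\infty(\mathbb R^n)$ with bounded Hessian, and a closed curve $\Gamma$ of critical points, with the following properties.*

(a) *$\Gamma$ contains points of index $n-2$. If $n\ge4$, every second-order stationary point of $f$ is a global minimizer.*

(b) *For B-GD and B-PPM with any admissible step size, there is a nonempty open set of initial points for which $\Omega=\Gamma$ and every $\nabla^2f(x_k)$ has at least $n-3$ eigenvalues $\le-1$.*

Here the order of the quantifiers cannot be reversed. Fix a smooth $\zeta$ that equals $1$ on the ball of radius $\sqrt n$ and vanishes outside the ball of radius $2\sqrt n$. Let the vectors $\omega_{j,y}$ be independent and uniform on the unit ball of $\mathbb R^n$, and put
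$$h_\omega(x)=h(x)+\delta\sum_{j\ge0}2^{-j^2}\sum_{y\in2^{-j}\mathbb Z^n}\zeta\big(2^j(x-y)\big)\,\langle\omega_{j,y},x-y\rangle. \tag{1.2}$$
The terms at each scale have bounded overlap. Hence each derivative of $h_\omega-h$ is $O(\delta)$, uniformly in $x$ and $\omega$.

**Theorem 1.4.** *Let $p=1$ and let Assumptions 1–2 hold. Let $\delta>0$ be small enough, in terms of $n$, $\zeta$ and $(1-\eta L)\sigma$ only. Then $\eta$ is admissible for every $h_\omega$. Moreover, for each $x_0$ with $\nabla f(x_0)\ne0$, almost surely every limit point of B-GD or B-PPM with kernel $h_\omega$ is second-order stationary.*

The last theorem shows that the indices in the two counterexamples cannot be raised.

**Theorem 1.5.** *Under Assumptions 1–2, the following holds for each of the four methods and almost every $x_0$. Every limit point has index at most $\max(n-2,0)$, and some limit point has index at most $\max(n-3,0)$.*

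| Methods | Kernel chosen first | Objective chosen first |
|---|---|---|
| B-GD, B-PPM | No, for any kernel smooth on an open set (Theorem 1.3) | Yes, with a random kernel (Theorem 1.4) |
| B-PALM, B-PAM | No (Theorem 1.2) | No, for any kernel (Theorem 1.2) |

*Table 1. Without the KL property, are all limit points guaranteed to be second-order stationary almost surely? The negative entries have $n\ge3$, with a block of dimension two in the second row.*

We make several remarks.

First, the dimensions are optimal. By Theorem 1.5, strict saddles almost surely do not occur in $\Omega$ when $n\le2$, and they almost surely do not fill $\Omega$ when $n=3$. So for $m=1$ the exceptional point in Theorem 1.2 cannot be removed.

Second, the closest lower bound that we know is that of Du et al. [5]. They show that randomly initialized Euclidean gradient descent can need $e^{\Omega(n)}$ iterations to escape strict saddles. In Theorem 1.3 the escape time is infinite already for $n=4$, and the kernel need have no symmetry. In Theorem 1.2 even a kernel designed with full knowledge of $f$ fails.

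Third, we borrow several ideas.

- Spiral valleys that prevent convergence appear in [1, 16].
- Compressing a coordinate before it becomes unstable is the mechanism of [5], and of delayed loss of stability [14, 18].
- The summation in Section 3.4 is the usual one for nonuniform contractions [3].
- Theorem 1.4 uses a probe in the spirit of prevalence [19], together with the two-trajectory comparison of [7]. Unlike the methods of [7, 10, 17], the iteration is deterministic once the kernel is drawn.

Finally, the open sets in Theorems 1.2 and 1.3 are small, and they depend on the kernel and the step size. We do not decide whether a finite-dimensional family of kernels can replace the series (1.2).

## 2 Stylized Objective Functions

Write $x=(u,z)\in\mathbb R^2\times\mathbb R^m$ with $m=n-2$, and let $(r,\theta)$ be polar coordinates for $u$. Fix two smooth functions.

- $\chi$ is nonincreasing, equals $1$ on $(-\infty,\frac14]$, and vanishes on $[\frac12,\infty)$.
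- $\varrho$ is convex, vanishes on $[0,2]$, and has $\varrho''=1$ on $[3,\infty)$.

### 2.1 A Spiral Potential

For $r>1$ put
$$s=\frac1{r-1},\qquad \psi=s-\theta,\qquad v(u)=\frac s2-\sin\psi+\frac\pi6-\frac{\sqrt3}2 .$$
Let $\nu>0$ be a smooth function on $\mathbb R$. Assume that, for some $c>0$, it and each of its derivatives are $O(e^{-cv})$ as $v\to\infty$. Define
$$\phi(u)=\begin{cases}\int_{v(u)}^\infty\nu+\varrho(r),&r>1,\\ 0,&r=1,\\ \exp\big(-r^2/(1-r^2)\big),&r<1.\end{cases}$$

**Lemma 2.1.** *The function $\phi\ge0$ is smooth and coercive, and has bounded Hessian. All its derivatives vanish on the unit circle. Its only other critical point is the origin, where the Hessian is $-2I$.*

The proof is in Appendix B. Note that $\nabla\phi=-\nu(v)\nabla v$ for $1<r<2$.

### 2.2 One Objective for All Kernels

Choose
$$\nu(v)=e^{-\alpha(v)v},\qquad \alpha(v)=1+\chi(v^2\sin^2v),$$
and put
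$$f(u,z)=\phi(u)+\varrho(\|z\|)+\tfrac12\chi(\|x\|^2/36)\,(u_1-1)\|z\|^2. \tag{2.1}$$
This function is smooth and coercive, and has bounded Hessian. Near $\Gamma=\{r=1,\ z=0\}$ it equals $\phi(u)+\frac12(u_1-1)\|z\|^2$.

Every point of $\Gamma$ is critical, with Hessian $\operatorname{diag}(0,0,(u_1-1)I_m)$. It is a strict saddle of index $m$ unless $u=(1,0)$. The remaining point is a limit of strict saddles with the same value, so it is not a local minimizer. This proves Theorem 1.2(a).

The idea is that the spiral passes through the thin region $u_1>1$, where $z$ contracts, and that $\alpha$ makes this passage extremely slow.

### 2.3 An Objective Adapted to a Given Kernel

**The model.** Put $\beta=1/(4000m)$ and $\mu=4\cdot10^5m$, and choose $\nu(v)=\beta e^{-\beta v}$. For $1\le i\le m$, take a smooth $b_i:\mathbb R^2\to[0,1]$ such that, with angles taken modulo $2\pi$:

- $b_i=1$ on $\{|r-1|\le\frac14,\ |\theta-\frac{2\pi i}m|\le\frac2m\}$;
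- $b_i$ is supported in $\{|r-1|\le\frac12,\ |\theta-\frac{2\pi i}m|\le\frac3m\}$.

The supports are disjoint and do not cover the unit circle.

Let $W$ be smooth, with $W(t)=-t^2$ on $[0,1]$ and $W(t)=t^2$ on $[3,\infty)$. Require $W'<0$ on $(0,2)$ and $W'>0$ on $(2,\infty)$. Define
$$F(u,z)=\phi(u)+W(\|z\|)+\tfrac{\mu+2}2\,\chi(\|z\|^2)\sum_ib_i(u)z_i^2 .$$
For $\|z\|\le\frac12$ this is $\phi(u)+\frac12z^\top D(u)z$, where
$$D=\operatorname{diag}(\lambda_i),\qquad \lambda_i=-2+(\mu+2)b_i\in[-2,\mu].$$
At every $u$, at least $m-1$ of the $\lambda_i$ equal $-2$. At some points of the unit circle all of them do.

Suppose $m\ge2$, and consider a critical point of $F$.

- If $\|z\|<1$, choose $i$ so that $b_j(u)=0$ for all $j\ne i$. For such $j$ we have $\partial_{z_j}F=z_j\big(-2+(\mu+2)\chi'b_iz_i^2\big)$. Hence $z_j=0$ and $\partial^2_{z_j}F\le-2$.
- If $\|z\|\ge1$, then $\|z\|=2$. Either $u=0$, which gives a strict saddle, or $r=1$, which gives a global minimizer.

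So every second-order stationary point of $F$ is a global minimizer.

**Normalizing the kernel.** Let $h$ be smooth near $\bar x$, and put $T=\nabla^2h(\bar x)^{-1/2}$. Replace $h$ by $\rho^{-2}h(\bar x+\rho Tx)$ minus its affine Taylor part at $0$. Applying the same rescaling to the objective conjugates both methods and preserves $L$ and $\eta$.

As $\rho\to0$, the new kernel tends to $\frac12\|x\|^2$ in $C^3$ on every ball. It is strongly convex uniformly in $\rho$.

**Adapting the model.** For $\|u\|\le4$, let $z_*(u)$ solve $\nabla_zh(u,z_*(u))=0$. Take the Cholesky factorization
$$\nabla^2_{zz}h(u,z_*(u))=R(u)^\top R(u),\qquad R(u)\ \text{upper triangular}.$$
As $\rho\to0$, we have $z_*\to0$ and $R\to I$ in $C^1$.

Using a fixed cutoff, we therefore obtain for small $\rho$ a smooth diffeomorphism $\Xi$ of $\mathbb R^n$ with $\|D\Xi-I\|\le0.1$. It is the identity for $\|x\|\ge4$, and
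$$\Xi(u,z)=\big(u,\ R(u)(z-z_*(u))\big)\qquad\text{for }\|x\|\le3 .$$
We may also assume that $h$ is smooth with $0.9I\preceq\nabla^2h\preceq1.1I$ on $\|x\|\le3$. Set
$$f=F\circ\Xi,\qquad\Gamma=\{(u,z_*(u)):\|u\|=1\}. \tag{2.2}$$
This $f$ is smooth and coercive, and has bounded Hessian. Diffeomorphisms preserve critical points and indices, so Theorem 1.3(a) holds.

Near $\Gamma$ we have $\nabla^2_{zz}f=R^\top DR$. Thus $\nabla^2f$ has at least $n-3$ eigenvalues $\le-1$ there. After undoing the normalization, we restore this bound by multiplying $f$ by a constant, which only rescales the admissible step sizes.

## 3 Convergence Analysis

### 3.1 Main Ingredient for the Counterexamples

For $\kappa\ge1$ define the valley
$$\mathcal V=\{u:\ r>1,\ \ v(u)\ge v_*,\ \ \sin\psi<0,\ \ |\partial_rv|\le\kappa^2+1\}.$$
Its interior contains the curve $\psi\equiv-\pi/3$, $v>v_*$. The next lemma says that no preconditioner with bounded condition number can leave the valley.

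**Lemma 3.1.** *Let $v_*$ be large enough in terms of $\kappa$. On $\mathcal V$ we have $\nabla v=O(1)$ and $\theta\equiv2v+O(s^{-2})\pmod{2\pi}$. Suppose that $u\in\mathcal V$ and*
$$u_+=u+\tau\big(P\nabla v(u)+e\big),\qquad\kappa^{-1}I\preceq P\preceq\kappa I,\quad0<\tau\le s^{-10},\quad\|e\|\le s^{-1},$$
*with $P$ symmetric. Then $u_+\in\mathcal V$ and*
$$\frac\tau{5\kappa}\le v(u_+)-v(u)\le\kappa(\kappa^2+2)^2\tau .$$

The proof is in Appendix B.

### 3.2 Main Ingredient for the Guarantees

Let $x^\star$ be a critical point and $H=\nabla^2f(x^\star)$. We can write (1.1) as $\nabla_jh^+(w_+)-\nabla_jh^+(w)=-\eta\nabla_jf(w)$. Differentiating at $x^\star$ gives
$$Dg(x^\star)=I-B^{-1}H,$$
where $B_{jj}=\nabla^2_{jj}h^+(x^\star)/\eta$ and, for two blocks, $B_{21}=H_{21}$ and $B_{12}=0$.

The matrix $B+B^\top-H$ is block diagonal, with blocks $\nabla^2_{jj}(h^++h^-)/\eta$. Hence $B+B^\top-H\succeq bI$ with $b=2(1-\eta L)\sigma/\eta$.

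**Lemma 3.2.** *Suppose that $H$ has no eigenvalue in $(-\lambda_0,0)$. Let $\gamma>0$ be small enough in terms of $\lambda_0$, $b$ and an upper bound for $\|B\|$. Put $Q(w)=-w^\top Hw-\gamma\|w\|^2$. Then*
$$Q\big(Dg(x^\star)w\big)\ge Q(w)+\frac{b\lambda_0\gamma}{4\|B\|^2}\|w\|^2\qquad\text{whenever }Q(w)\ge-\tfrac\gamma2\|w\|^2 .$$

The proof, in Appendix C, uses the identity behind the Ostrowski–Reich theorem [15]. The point of the lemma is that one form $Q$ serves a whole bounded family of kernels.

Below, $C$ and $c$ denote positive constants that may depend on $f$, $h$ and $\eta$, but not on $k$ or $v_*$. We take $v_*$ as large as needed and write $v_k=v(u_k)$.

### 3.3 Analysis of B-PALM and B-PAM with an Arbitrary Kernel

*Proof of Theorem 1.2(b).* Let $f$ be given by (2.1), and fix the method, the kernel and the step size. Choose $\kappa$ with $\kappa^{-1}I\preceq\nabla^2_{jj}h^+\preceq\kappa I$ on $\|x\|\le3$. We show by induction that, for suitable $x_0$,
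$$u_k\in\mathcal V,\qquad\|z_k\|\le e^{-3v_k}. \tag{3.1}$$
Assume this up to index $k$. By Lemma 1.1(c), all points involved in these iterations are close to $\Gamma$.

**(1) Showing that $u$ follows the valley.** An update of $z$ has the form
$$z_+=\big(I-\eta(u_1-1)\bar A^{-1}\big)z, \tag{3.2}$$
so $\|z_+\|\le C\|z\|$. In either block order, the update of $u_k$ therefore sees $\|z\|\le Ce^{-3v_k}\le\nu(v_k)$.

Since $\nabla_uf=-\nu\nabla v+O(\|z\|^2)$, Lemma 3.1 applies with $\tau=\eta\nu(v_k)$, $P=\bar A^{-1}$ and $e=O(\nu(v_k))$. Hence $u_{k+1}\in\mathcal V$, and
$$c\,\nu(v_l)\le v_{l+1}-v_l\le C\nu(v_l)\qquad(l\le k). \tag{3.3}$$

**(2) Showing that slow iterations contract $z$.** Call iteration $l$ *fast* if $\alpha(v_l)=1$, and *slow* otherwise. In a slow iteration $|\sin v_l|<1/v_l$. By Lemma 3.1, both $u_l$ and $u_{l+1}$ then have $\theta\equiv O(1/s)$. At both points,
$$u_1-1=r\cos\theta-1=s^{-1}+O(s^{-2}).$$
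The matrix $\bar A$ is symmetric and $s=2v+O(1)$. So (3.2) gives $\|z_{l+1}\|\le e^{-c/v_l}\|z_l\|$.

**(3) Showing that slow iterations dominate.** Put $V=v_{k+1}$. By (3.3), each fast iteration increases $e^v$ by at least $c$. There are therefore at most $Ce^V$ fast iterations up to index $k$.

Suppose $V\ge v_0+2\pi$. Then $[V-2\pi,V]$ contains an interval of length $1/V$ centered at a multiple of $\pi$, and $\alpha=2$ on this interval. The sequence $v_l$ enters it with a step of at most $Ce^{-V}$, and crosses it with steps of at most $Ce^{-2V}$. This gives at least $ce^{2V}/V$ slow iterations. Therefore
$$\|z_{k+1}\|\le\|z_0\|\exp\big(Ce^V-ce^{2V}/V^2\big).$$
If $V<v_0+2\pi$, we still have $\|z_{k+1}\|\le\|z_0\|\exp(Ce^V)$.

Take $u_0$ in the interior of $\mathcal V$ with $v_0<v_*+1$. In both cases $\|z_{k+1}\|\le K\|z_0\|e^{-3V}$, where $K$ depends on $v_*$ but not on $k$ or $x_0$. So (3.1) holds for all $k$ whenever $\|z_0\|<\min(K^{-1},e^{-3(v_*+1)})$. These conditions define a nonempty open set.

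By (3.3), $v_k\to\infty$ with increments tending to zero. Thus $r_k\to1$ and $z_k\to0$, and $\theta_k\equiv2v_k+o(1)$ accumulates at every angle. Hence $\Omega=\Gamma$. ∎

### 3.4 Analysis of B-GD and B-PPM with a Fixed Kernel

*Proof of Theorem 1.3(b).* Let $f$ and $\Gamma$ be given by (2.2). At a point of $\Gamma$ with $b_i=1$, relative smoothness gives $LR^\top R\succeq R^\top DR$. Hence $\eta\mu<1$.

On $\Gamma$ we have $\nabla^2f=D\Xi^\top\operatorname{diag}(0,0,D)\,D\Xi$. It follows that $\frac12I\preceq\nabla^2h^+\preceq3I$ near $\Gamma$. We use $\mathcal V$ with $\kappa=3$.

Put $q=\nabla_zh(u,z)$. Near $\Gamma$, the pair $(u,q)$ is a system of coordinates, and
$$q=R^\top R\,(z-z_*(u))+O(\|q\|^2).$$
Define the clock $t=e^{\beta v}/\beta^2=1/(\beta\nu)$, and let $\epsilon=1/(8m)$. We prove by induction that
$$u_k\in\mathcal V,\qquad|q_{i,k}|\le e^{-(1-2i\epsilon)t_k}\quad(1\le i\le m), \tag{3.4}$$
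whenever $u_0\in\operatorname{int}\mathcal V$ and $\|q_0\|<\frac12e^{-2t_0}$. These conditions define a nonempty open set. Note that (3.4) implies $\|q_k\|\le\sqrt m\,e^{-3t_k/4}\le\nu(v_k)^2$.

**(1) Showing the one-step estimates.** Suppose (3.4) holds at index $l$. Then $\nabla f(x_l)=(-\nu\nabla v,0)+O(\nu^2)$.

By Lemma 1.1(c), Lemma 3.1 applies with $\tau=\eta\nu(v_l)$ and with $P$ the $uu$-block of $\bar A^{-1}$. So $u_{l+1}\in\mathcal V$ and $\tau/15\le v_{l+1}-v_l\le363\tau$. Since $\beta t_l\tau=\eta$, we get
$$\eta/20\le t_{l+1}-t_l\le400\eta. \tag{3.5}$$

For the transverse variables,
$$\nabla_zf=R^\top DR\,(z-z_*(u))=N(u)q+O(\|q\|^2),\qquad N=R^\top DR^{-\top}.$$
The matrix $N$ is *lower triangular* with diagonal $(\lambda_i)$. This is the purpose of the Cholesky factor.

By (1.1), $q_{l+1}=q_l-\eta\nabla_zf(x_{l+\iota})$. For B-GD and B-PPM, respectively, this gives
$$q_{l+1}=(I-\eta N(u_l))\,q_l+O(\|q_l\|^2),\qquad q_{l+1}=(I+\eta N(u_{l+1}))^{-1}q_l+O(\|q_l\|^2).$$
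In the second case we used that the inverse is bounded and $q_{l+1}$ is small, so that $q_{l+1}=O(\|q_l\|)$.

Call iteration $l$ *$i$-good* if $b_i(u_l)=b_i(u_{l+1})=1$. Put $\ell_{i,l}=e^{-\mu\eta/2}$ in that case, and $\ell_{i,l}=e^{3\eta}$ otherwise. Since $\eta\mu<1$ and $\lambda_i\ge-2$, the $i$th diagonal entry of either matrix above lies in $(0,\ell_{i,l}]$. Therefore
$$|q_{i,l+1}|\le\ell_{i,l}|q_{i,l}|+C\Big(\sum_{i'<i}|q_{i',l}|+\|q_l\|^2\Big). \tag{3.6}$$

**(2) Showing contraction on average.** Assume (3.4) for all indices below $k$. Let $\mathcal G_i$ be the set of $t$ for which $2v=\frac2\beta\log(\beta^2t)$ is within $1/m$ of $2\pi i/m$, modulo $2\pi$. By Lemma 3.1 and (3.5), an iteration whose clock interval meets $\mathcal G_i$ is $i$-good.

In the variable $\log t$, the set $\mathcal G_i$ has period $\pi\beta$ and occupies length $\beta/m$ per period. Also $e^{\pi\beta}-1\le7\beta$. So $\mathcal G_i$ fills a proportion at least $1/(7m)$ of each interval $[t,e^{\pi\beta}t]$. Tiling downward from $t_k$, we find for $l\le k$ that
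$$|\mathcal G_i\cap[t_l,t_k]|\ge\frac{t_k-t_l-7\beta t_l}{7m}.$$
By (3.5), we have $3\eta(k-l)\le60(t_k-t_l)$. Moreover, at least $|\mathcal G_i\cap[t_l,t_k]|/(400\eta)$ of the iterations $l,\dots,k-1$ are $i$-good. Since $\mu/800\ge61\cdot7m$ and $427\beta\le\epsilon$,
$$\log\prod_{j=l}^{k-1}\ell_{i,j}\le60(t_k-t_l)-61(t_k-t_l-7\beta t_l)\le-t_k+(1+\epsilon)t_l. \tag{3.7}$$

**(3) Showing that the induction closes.** By (3.4), the bracket in (3.6) is at most $Ce^{-(1-2(i-1)\epsilon)t_l}$. Unrolling (3.6) with (3.7) and (3.5) gives
$$|q_{i,k}|\le\tfrac12e^{-t_k}+Ce^{-t_k}\sum_{l<k}e^{(2i-1)\epsilon t_l}\le\Big(\tfrac12+Ce^{-\epsilon t_k}\Big)e^{-(1-2i\epsilon)t_k}.$$
For large $v_*$ this proves (3.4).

Now $v_k\to\infty$ with vanishing increments, and $q_k\to0$. As before, $\Omega=\Gamma$. All iterates lie in the neighborhood of $\Gamma$ on which the eigenvalue bound of Section 2.3 holds. ∎

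### 3.5 Analysis of B-GD and B-PPM with a Random Kernel

*Proof of Theorem 1.4.* Choose $\delta$ so that $\|\nabla^2(h_\omega-h)\|\le(1-\eta L)\sigma/2$ for all $\omega$. Then $\nabla^2h_\omega\succeq\frac{1+\eta L}2\nabla^2h$. So Assumption 2 holds for $h_\omega$ with constants $\sigma/2$ and $2L/(1+\eta L)$.

The Hessians $\nabla^2h_\omega$ are locally bounded and equicontinuous, uniformly in $\omega$. All constants below are independent of $\omega$.

**(1) Showing that each iterate is isolated.** The iterates lie in the compact set $\{f\le f(x_0)\}$. Put $d_k=\|x_{k+1}-x_k\|$. Since $g$ is injective and $x_0$ is not a fixed point, $d_k>0$. Also $d_k\to0$, and $d_k\le Cd_{k-1}$ by (1.1).

By Lemma 1.1(b), $|f(x_l)-f(x_k)|\ge cd_k^2$ for $k\ge1$ and $l\ne k$. As $f$ is Lipschitz on bounded sets, there is $c_1>0$ with
$$\|x_l-x_k\|\ge c_1d_k^2\qquad(k\ge1,\ l\ne k). \tag{3.8}$$

**(2) Showing uniform expansion near a strict saddle.** Fix a strict saddle $x^\star$ with Hessian $H$. For any kernel in the family, let $A=\nabla^2h_\omega^+(x^\star)$. Let $w$ be a unit vector with $Hw=\lambda Aw$, where $\lambda$ is the least generalized eigenvalue. Then $\lambda\le-c$ and $w^\top Hw\le-c$.

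Take $Q$ from Lemma 3.2, with $\gamma$ so small that $Q(w)\ge c$ for all these vectors $w$. As $x\to x^\star$, we have $Dg(x)\to Dg(x^\star)$ uniformly in $\omega$. So on every small enough ball $\mathcal B$ centered at $x^\star$,
$$Q\big(g(x')-g(x)\big)\ge(1+c)\,Q(x'-x)\qquad\text{if }x,x'\in\mathcal B\text{ and }Q(x'-x)\ge0. \tag{3.9}$$

**(3) Showing that long stays are unlikely.** For the term $(j,y)$ of (1.2), call the open balls around $y$ of radii $\sqrt n\,2^{-j}$ and $2\sqrt n\,2^{-j}$ its *core* and its *support*. For $j\ge1$, let $E_{j,y}$ be the event that there is $k\ge1$ such that:

- $x_k$ lies in the core, and no other iterate lies in the support;
- $x_k,\dots,x_{k+j^3}$ all lie in $\mathcal B$.

Condition on all coefficients except $\omega_{j,y}$. Let $\bar h$ be the kernel in which this coefficient is zero, and put $a=\delta2^{-j^2}$. Consider two values of the coefficient for which $E_{j,y}$ occurs, with iterates $x_l$ and $x_l'$.

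A step whose two endpoints lie outside the support satisfies (1.1) for one value of the coefficient exactly when it does for every value. So the two trajectories have the same index $k$ and agree before it. From index $k+1$ on, both follow the iteration map of $\bar h$.

On the core, the gradient of the omitted term is $a\omega_{j,y}$. The two remaining instances of (1.1) thus become
$$\nabla\bar h^+(x_k)+a\omega_{j,y}=\nabla\bar h^-(x_{k-1}),\qquad\nabla\bar h^+(x_{k+1})=\nabla\bar h^-(x_{k-1})-\eta\nabla f(x_k).$$
Take $A$, $w$ and $\lambda$ from step (2) for the kernel $\bar h$. Suppose the two values of the coefficient differ by $tAw$. Subtracting the equations for the two trajectories gives
$$x_k'-x_k=-at\,(w+o(1)),\qquad x_{k+1}'-x_{k+1}=\eta at\,(\lambda w+o(1)),$$
where $o(1)$ tends to zero uniformly with the radius of $\mathcal B$. Fix this radius so small that $Q(x_{k+1}'-x_{k+1})\ge ca^2t^2$.

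Both trajectories stay in $\mathcal B$ until index $k+j^3$, and $Q$ is bounded on $\mathcal B-\mathcal B$. By (3.9), $|t|\le Ca^{-1}e^{-cj^3}$.

So every line parallel to $Aw$ meets the conditional event in a set of diameter at most $Ca^{-1}e^{-cj^3}$. Fubini's theorem gives
$$\mathbb P(E_{j,y})\le C\,2^{j^2}e^{-cj^3}.$$
At scale $j$, only $O(2^{jn})$ of these events can be nonempty. By the Borel–Cantelli lemma, almost surely only finitely many of them occur.

**(4) Showing that $x^\star$ is not approached.** Assume that only finitely many events occur. Let $j(k)$ be the least $j\ge1$ with $4\sqrt n\,2^{-j}<c_1d_k^2$. Then $j(k)\to\infty$, and $d_k^2\le C2^{-j(k)}$.

Let $y$ be a point of $2^{-j(k)}\mathbb Z^n$ nearest to $x_k$. By (3.8), the first condition of $E_{j(k),y}$ holds. Hence, for all large $k$ with $x_k\in\mathcal B$, the exit time $N_k=\min\{i:x_{k+i}\notin\mathcal B\}$ is at most $j(k)^3$. In particular,
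$$d_k\le C\exp\big(-cN_k^{1/3}\big).$$
Since $N_{k+i}=N_k-i$ for $i<N_k$, the distance traveled from $x_k$ until the exit is at most
$$\sum_{i\ge1}\min\Big\{\sup_{l\ge k}d_l,\ Ce^{-ci^{1/3}}\Big\}.$$
This tends to zero as $k\to\infty$. So only finitely many iterates lie in the concentric open ball of half the radius, and that ball contains no limit point.

These smaller balls do not depend on $\omega$. By Lindelöf's lemma, countably many of them cover all strict saddles. ∎

### 3.6 Analysis of the Index under Random Initialization

*Proof of Theorem 1.5.*

**(1) Showing that the index is almost never a positive constant on $\Omega$.** For an integer $N\ge1$, let $K$ be the set of critical points with $\|x\|\le N$ whose Hessian has an eigenvalue $\le-1/N$ and none in $(-1/N,0)$. This set is compact. If the index is a positive constant on $\Omega$, then $\Omega\subset K$ for some $N$.

Take $\gamma<1/(2N)$ so that Lemma 3.2 applies on all of $K$. Put $Q_x(w)=-w^\top\nabla^2f(x)w-\gamma\|w\|^2$.

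By uniform continuity, there are $\delta,c>0$ and $C\ge1$ with the following property. If $\operatorname{dist}(x,K)\le\delta$, then $Q_x$ is positive on a nonempty open cone. If moreover $\|w\|\le\delta$ and $Q_x(w)\ge0$, then $w_+=g(x+w)-g(x)$ satisfies
$$Q_{g(x)}(w_+)\ge(1+c)Q_x(w),\qquad\|w_+\|\le C\|w\|,\qquad\|\nabla f(x+w)-\nabla f(x)\|\ge\tfrac\gamma2\|w\|.$$

Let $\Lambda$ be the closed set of points whose forward orbit stays within $\delta$ of $K$ and has gradient norm at most $\gamma\delta/(8C)$. Suppose that $x,x'\in\Lambda$ satisfy $\|x'-x\|\le\delta/C$ and $Q_x(x'-x)>0$.

The first inequality forces the distance between their orbits to exceed $\delta/C$ at some first time. By the second, the distance is then at most $\delta$. The third now contradicts the gradient bound defining $\Lambda$.

So near each of its points, $\Lambda$ misses an open cone with vertex at that point. It therefore has no Lebesgue density point and is null. Every orbit with $\Omega\subset K$ eventually enters $\Lambda$. Since $g$ is a diffeomorphism and there are countably many $N$, the claim follows.

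**(2) Showing that the index is at most $n-2$ if $\Omega$ is not a point.** Suppose that $x^\star\in\Omega$ has index at least $n-1$. Choose coordinates $(t,w)\in\mathbb R\times\mathbb R^{n-1}$ and an open cylinder $Z$ around $x^\star$ on which $f$ is strictly concave in $w$. Each slice $\{t=\text{const}\}$ of $Z$ contains at most one critical point, and such a point maximizes $f$ on the slice.

A continuum with more than one point contains such a continuum in every neighborhood of each of its points [13, Corollary 5.5]. Hence the $t$-coordinates of $\Omega\cap Z$ cover an open interval.

Over this interval, $f\le f(x^\star)$ in $Z$. That region is an open set meeting $\Omega$, so it contains an iterate $x_k$. But $f(x_l)$ decreases to $f(x^\star)$, so Lemma 1.1(b) gives $x_{k+1}=x_k$. Then $\Omega$ is a point, a contradiction.

**(3) Combining the two steps.** For almost every $x_0$, the index on $\Omega$ is identically zero or nonconstant. In the second case, step (2) bounds it by $n-2$, so its minimum is at most $n-3$. ∎

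## Appendix A. Proof of Lemma 1.1

Assumption 2 gives $\nabla^2_{jj}h^\pm\succeq(1-\eta L)\sigma I$. Hence each of the two maps that replace block $j$ of $w$ by $\nabla_jh^\pm(w)$ is a $C^1$ diffeomorphism. By (1.1), a block update is one of these maps followed by the inverse of the other. It fixes $w$ exactly when $\nabla_jf(w)=0$. This proves (a).

Part (c) is the mean value formula applied to $\nabla_jh^+(w_+)-\nabla_jh^+(w)=-\eta\nabla_jf(w)$.

The inequality in (b) is the sufficient decrease property of [9, Sections 1.2–1.3], whose proof does not use the KL property. With coercivity, it shows that the iterates are bounded, that $f(x_k)$ converges, and that the steps tend to zero. So $\Omega$ is compact and connected, and consists of fixed points of $g$ with a common value. ∎

## Appendix B. Proofs of Lemmas 2.1 and 3.1

*Proof of Lemma 2.1.* We have $s=2v+O(1)$. As $r\downarrow1$, each derivative of $\phi$ is thus bounded by a polynomial in $s$ times $e^{-cs/2}$. The formula for $r<1$ is also flat at $r=1$, and its only critical point is the origin, with Hessian $-2I$.

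For $r\ge2$, the function $v$ and its derivatives are bounded. This gives the bounded Hessian, and $\varrho$ gives coercivity. Finally, $(\partial_s+\partial_\theta)v=\frac12$, so for $r>1$
$$(\partial_s+\partial_\theta)\phi=-\tfrac12\nu(v)-\varrho'(r)/s^2<0 .$$
There is therefore no critical point with $r>1$. ∎

*Proof of Lemma 3.1.* Put $\xi=\partial_rv=s^2(\cos\psi-\frac12)$, and note that $\partial_\theta v=\cos\psi$. On $\mathcal V$ we have $\psi\equiv-\pi/3+O(s^{-2})$, which gives $\theta\equiv2v+O(s^{-2})$. With $e_r$ and $e_\theta$ the polar unit vectors, and $o(1)$ referring to $s\to\infty$,
$$\nabla v=\xi e_r+\big(\tfrac12+o(1)\big)e_\theta,\qquad\nabla\xi=-\tfrac{\sqrt3}2s^4\big(e_r+o(1)\big).$$

On the segment $[u,u_+]$, the variables $s$ and $\psi$ change by $O(s^2\tau)=o(1)$. There $\nabla^2v=O(s^4)$ and $\nabla^2\xi=O(s^6)$. Taylor's formula yields
$$v(u_+)-v(u)=\tau\big(\nabla v^\top P\nabla v+o(1)\big),$$
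$$\xi(u_+)-\xi(u)=-\tfrac{\sqrt3}2s^4\tau\Big(\xi\,e_r^\top Pe_r+\tfrac12e_r^\top Pe_\theta+o(1)\Big).$$
The first formula gives the stated bounds on the increment of $v$.

The increment of $\xi$ is $o(1)$. When $|\xi|\ge\kappa^2$, its sign is opposite to that of $\xi$, because $e_r^\top Pe_r\ge1/\kappa$ and $|e_r^\top Pe_\theta|\le\kappa$. So $|\xi(u_+)|\le\kappa^2+1$. The condition $\sin\psi<0$ also persists, and hence $u_+\in\mathcal V$. ∎

## Appendix C. Proof of Lemma 3.2

Put $d=B^{-1}Hw$, so that $Dg(x^\star)w=w-d$. Then
$$w^\top Hw-(w-d)^\top H(w-d)=d^\top(B+B^\top-H)d\ge b\|d\|^2 .$$
Every negative eigenvalue of $H$ is at most $-\lambda_0$. Together with the hypothesis on $w$, this gives
$$\|B\|^2\|d\|^2\ge\|Hw\|^2\ge-\lambda_0\,w^\top Hw\ge\tfrac12\lambda_0\gamma\|w\|^2 .$$
Using $\|w-d\|^2-\|w\|^2\le2\|w\|\|d\|+\|d\|^2$, we obtain
$$Q(w-d)-Q(w)\ge\Big(b-\gamma-2\|B\|\sqrt{2\gamma/\lambda_0}\Big)\|d\|^2\ge\tfrac b2\|d\|^2$$
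for small $\gamma$. The lower bound on $\|d\|$ completes the proof. ∎
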